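# The Cost of a Single Batch in Label Selection on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost by requesting vertex labels in one batch, when the expected error must be at most a fixed multiple of the cut value for every binary labeling. Methods may be randomized, and computation is unrestricted. For every fixed $\delta>0$ and large $k$, we construct a connected unweighted graph on which two batches with $k$ labels in total beat every single batch of $k^{2-\delta}$ labels by a factor $\Omega(\log k/\log\log k)$. The exponent 2 is optimal: on every weighted graph, one batch of $O(k^2)$ labels comes within a constant factor of the best sequential method with $k$ labels. For $64k\le m\le k^2$, a batch of $m$ labels loses a factor $O(\log(2k^2/m))$. This is tight when $k^2/m\le k^{O(1/\log\log k)}$, and tight up to $O(\log\log k)$ otherwise. The separation needs large graphs: on $n$ vertices, $O(k^{1+\epsilon}\log n)$ labels lose only a constant factor for every fixed $\epsilon>0$.

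## 1 Introduction

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with nonnegative weights $W$. We identify a labeling $y\in\{0,1\}^V$ with the set of vertices labeled 1. A method sees the graph, requests some labels, and outputs a prediction $\hat y$. It makes $|y\oplus\hat y|$ errors, where $\oplus$ is symmetric difference.

Smoothness is measured by the cut value. Write $\Gamma(A,B)=\sum_{u\in A,v\in B}W_{u,v}$ and $\Gamma(y)=\Gamma(y,V\setminus y)$, so that $\Gamma(y\oplus y')\le\Gamma(y)+\Gamma(y')$. A method has *ratio* $R$ if
$$\mathbb E|y\oplus\hat y|\le R\,\Gamma(y)\qquad\text{for every }y.$$
The expectation is over the method's randomness, and label budgets must hold on every run.

Guillory and Bilmes [2009] proved guarantees of this form for methods that choose the labeled set $L$ in a single batch. Mincut prediction has ratio $2/\Psi(L)$, where $\Psi(L)=\min_{\emptyset\ne T\subseteq V\setminus L}\Gamma(T)/|T|$. Their covering bound has ratio $2/\alpha$, and their randomized clustering method makes at most $\Gamma(y)/\phi$ errors with high probability. They observe that such bounds can beat the sequential bounds of Afshani et al. [2007], and they suggest carrying sequential analyses over to the batch setting.

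For deterministic methods this is easy. Take a sequential method with finite ratio, and let $L$ be its queries when $y=\emptyset$. It must predict $\emptyset$ there, and hence on every $T\subseteq V\setminus L$. Its ratio is at least $1/\Psi(L)$, so the single batch $L$ loses at most a factor 2.

We show that with randomization the cost of a single batch is quadratic in the number of labels. Let $S_k(G)$ be the best ratio of a sequential method with $k$ labels, and $B_m(G)$ the best ratio of a single batch method with $m$ labels. Section 2 constructs graphs on which $B_m$ is much larger than $S_k$ until $m$ is close to $k^2$. This limits every possible improvement of the batch bounds, whatever selection and prediction rules it uses. Sections 3 and 4 prove a nearly matching upper bound for all graphs. Section 5 shows that the examples must be large. All results concern label counts; we do not claim efficient algorithms. Logarithms written $\log$ are base 2.

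## 2 Hypercube Lower Bound

The example is a chain of hypercubes of rapidly increasing size. A few labels show whether a cube is nearly constant, but learning its labeling takes almost $k$ labels. Among the cubes that are not nearly constant, only the largest matters. A second batch can be spent on that cube, while a single batch must prepare for all of them.

We first need a small family that approximates the smooth labelings of a cube. For $g:\{0,1\}^d\to\{0,1\}$ with Fourier coefficients $\hat g(S)$, put $I_i=\sum_{S\ni i}\hat g(S)^2$ and $I=\sum_iI_i=\Gamma(g)/2^{d+1}$. We use three published facts. For the first two see O'Donnell [2014].

* *Edge isoperimetry.* A set of density $\delta$ has cut value at least $\delta2^d\log(1/\delta)$.
* *Hypercontractivity.* Every real function $f$ satisfies $\sum_{|S|\le\lambda}\hat f(S)^2\le3^\lambda\|f\|_{4/3}^2$.
* *Low degree entropy* [Kelman et al., 2020, Theorem 1.3]. For an absolute constant $K_0$ and every positive integer $\lambda$,
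$$\sum_{|S|\le\lambda}\hat g(S)^2\ln\frac1{\hat g(S)^2}\le K_0\sum_{|S|\le\lambda}|S|\ln(|S|+1)\,\hat g(S)^2+K_0I.$$

The next lemma combines the last fact with the junta argument of Friedgut [1998].

**Lemma 1.** *There is a constant $b$ with the following property. For integers $\lambda,d\ge2$ and $\eta=16^{-\lambda}$, there is a family $\mathcal F$ of labelings of the $d$-cube with*
$$\log|\mathcal F|\le2^{b\lambda}\log d+\lambda^{b\lambda}$$
*such that every labeling $g$ has some $f\in\mathcal F$ with $|g\oplus f|\le b\,\Gamma(g)/\lambda+\eta2^d$.*

*Proof.* If $I>\lambda$, any $f$ will do. Otherwise $J=\{i:I_i\ge36^{-\lambda}\}$ has at most $72^\lambda$ elements. We discard three groups of coefficients and bound their sums of squares.

Those with $|S|>\lambda$ contribute at most $I/\lambda$.

Next consider those with $|S|\le\lambda$ and $S\not\subseteq J$. The function $(g(x)-g(x\oplus e_i))/2$ equals $\pm1/2$ with probability $4I_i$ and is otherwise zero. Applying hypercontractivity to it, this group contributes at most $\sum_{i\notin J}2\cdot3^\lambda I_i^{3/2}\le2^{1-\lambda}I\le I/\lambda$.

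Finally consider those with $|S|\le\lambda$ and $\hat g(S)^2<1/N$, where $N=(\lambda+1)^\lambda$. The entropy bound is at most $2K_0I\ln(\lambda+1)$, so this group contributes at most $2K_0I/\lambda$.

At most $N$ coefficients remain. Round each to the nearest multiple of $\eta/N$. The resulting polynomial $P$ satisfies $\|g-P\|_2^2\le(2K_0+2)I/\lambda+\eta/4$. Thresholding $P$ at $1/2$ gives a labeling that differs from $g$ on at most a $4\|g-P\|_2^2$ fraction of the cube.

Let $\mathcal F$ contain all labelings obtained in this way. Specifying $J$ takes at most $72^\lambda\log(d+1)$ bits. Each of the at most $N$ terms then takes $O(\lambda^2)$ bits. $\square$

**Theorem 1.** *There is a constant $C$ such that, for all integers $\lambda\ge2$ and $k\ge\lambda^{C\lambda}$, some connected unweighted graph has both of the following properties.*

1. *A method with two batches and at most $k$ labels in total has ratio $C/\lambda$.*
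2. *For every single batch method with at most $k^2/2^{C\lambda}$ labels, there is a nonconstant $y$ on which it makes at least $\Gamma(y)/2$ errors with probability at least $9/16$. In particular its ratio is at least $1/4$.*

*Proof.* Take $C$ sufficiently large in terms of $b$, and set
$$\eta=16^{-\lambda},\qquad s=8^\lambda,\qquad r=\lfloor k/(2s)\rfloor,\qquad D=\lfloor k/2^{(b+12)\lambda}\rfloor.$$
For $i=1,\dots,r$, let $Q_i$ be a cube of dimension $2^D+4\lambda i$, and let $n_i$ be its size. Then $\sum_{j<i}n_j\le2\eta n_i$. Join the all-zero corners of consecutive cubes by an edge.

*Two batches.* First request $s$ independent uniform vertices from each cube. Call a cube *mixed* if both labels appear. If some cube is mixed, request $M=\lfloor k/2\rfloor$ independent uniform vertices from the largest mixed cube. Predict on that cube with the member of the family in Lemma 1 that best fits the second batch. Give every other cube the label of its first sample.

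By the choice of $C$ we have $2^D\ge k$, so the logarithm of each dimension is at most $2D$. Hence
$$\ln(2|\mathcal F|)\le1+2k\,2^{-12\lambda}+\lambda^{b\lambda}\le2M\eta^2.$$
By Hoeffding's maximal inequality, the expected largest difference between empirical and true error rates over $\mathcal F$ is at most $\sqrt{\ln(2|\mathcal F|)/(2M)}\le\eta$.

Fix $y$. Let $\Gamma_i$ be its cut value inside $Q_i$, and let $\delta_i\le1/2$ be the density of its minority label there. Isoperimetry gives $\Gamma_i\ge\delta_in_i\log(1/\delta_i)\ge\delta_in_i$.

We first count errors in $Q_i$ on the event that it is not mixed. If $\delta_i\le2^{-\lambda}$, copying a uniform label makes at most $2\delta_in_i\le2\Gamma_i/\lambda$ expected errors. If $\delta_i>2^{-\lambda}$, the event has probability at most $2(1-2^{-\lambda})^s\le2^{-\lambda}/\lambda$, so it contributes at most $\Gamma_i/\lambda$.

Now condition on a first batch for which $Q_i$ is the largest mixed cube. The expected error in $Q_i$ is at most $b\Gamma_i/\lambda+3\eta n_i$. The other mixed cubes have at most $2\eta n_i$ vertices in total. Since $Q_i$ is mixed with probability at most $s\delta_i$, and $s\eta\le1/\lambda$, mixed cubes contribute at most
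$$\sum_i\big(b\Gamma_i/\lambda+5s\eta\,\delta_in_i\big)\le(b+5)\Gamma(y)/\lambda.$$
The ratio is therefore at most $(b+7)/\lambda$.

*One batch.* For $i\le r$ and $j\le2^D$, let $y^{i,j}$ equal coordinate $j$ on $Q_i$ and zero elsewhere. Then $\Gamma(y^{i,j})=n_i/2$. For fixed $i$, these labelings are at pairwise distance $n_i/2$.

Fix the method's randomness. Its budget is at most $r(D-2)/4$, so at least three quarters of the cubes receive at most $D-2$ queries. For such a cube, the $2^D$ labelings $y^{i,j}$ lead to at most $2^{D-2}$ predictions. Each prediction is at distance less than $n_i/4$ from at most one of them. Thus the method makes at least $n_i/4$ errors on at least $9/16$ of all pairs $(i,j)$. Averaging over its randomness gives the required labeling. $\square$

For fixed $\delta>0$, taking $\lambda=\Theta(\log k/\log\log k)$ gives the separation from batches of size $k^{2-\delta}$ stated in the abstract. Because part 2 bounds a probability, it also applies to high probability guarantees such as the clustering bound.

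## 3 Weighted Covering Algorithm

We now turn a sequential method into a single batch method. In the rest of the paper, fix a graph and a sequential method with $k\ge1$ labels and ratio $R>0$. Multiplying $W$ by $R$, we assume in all lemmas and proofs that $R=1$.

The first step extracts positive vertex weights $q$ from the method. Write $q(T)=\sum_{v\in T}q_v$. Call $v\in T$ *$s$-light in $T$* if
$$q(\{u\in T:q_u\le q_v\})\le s,$$
and *$s$-heavy in $T$* otherwise. The $s$-light vertices are those with weight at most some threshold, and their total weight is at most $s$. The following lemma plays the role of a lower bound on $\Psi$.

**Lemma 2.** *There are positive weights $q$ with $q(V)\le k+1$ such that every set $T$ has at most $16\,\Gamma(T)$ vertices that are $1/8$-light in $T$.*

*Proof.* Let $p_v$ be $1/n$ plus the probability that $v$ is queried when $y=\emptyset$. Then $p(V)\le k+1$. On that input the method predicts $\emptyset$ almost surely. If $p(A)\le1/2$, the run avoids $A$ with probability at least $1/2$, and it is then also the run on input $A$. Therefore
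$$p(A)\le1/2\quad\Longrightarrow\quad|A|\le2\Gamma(A).\tag{1}$$

Choose $q>0$ to minimize
$$F(q)=\sum_v(q_v-p_v\ln q_v)+4\sum_{\{u,v\}}W_{u,v}|q_u-q_v|.$$
The minimum exists because $F\to\infty$ as any coordinate tends to $0$ or $\infty$. Differentiating $F(xq)$ at $x=1$ shows that $q(V)\le p(V)$.

Let $A=\{v\in T:q_v\le\theta\}$ for some $\theta$, and raise all weights in $A$ by the same small amount. Weight differences on edges from $A$ to $T\setminus A$ shrink at unit rate. Those on edges from $A$ to $V\setminus T$ grow at most at unit rate. Minimality gives
$$\sum_{v\in A}\frac{p_v}{q_v}+4\Gamma(A,T\setminus A)\le|A|+4\Gamma(T).\tag{2}$$
In particular $\Gamma(A)\le|A|/4+2\Gamma(T)$.

Suppose $T$ has $\ell>0$ vertices that are $1/8$-light. Let $A$ consist of those with weight at most $1/(4\ell)$. This set has the form above, and $\ell/2\le|A|\le\ell$. If $p(A)\le1/2$, then (1) gives $|A|\le|A|/2+4\Gamma(T)$, so $\ell\le16\Gamma(T)$. Otherwise (2) gives $2\ell\le\ell+4\Gamma(T)$. $\square$

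Define the *trimmed size* of a set by
$$e_t(T)=\min\{|T\setminus A|:q(A)\le t\}.$$
Clearly $e_t(T\oplus T')\le e_t(T)+|T'|$. We also have
$$\#\{v:v\text{ is }2t\text{-heavy in }T\}\le2e_t(T).\tag{3}$$
To see this, let $\theta$ be the least weight of a $2t$-heavy vertex, and suppose $q(A)\le t$. The vertices of $T\setminus A$ with weight at most $\theta$ have total weight greater than $t$, so $|T\setminus A|>t/\theta$. On the other hand, $A$ contains at most $t/\theta$ heavy vertices.

The next method predicts well on labelings of small trimmed size. It covers the graph by balls of constant weight, in a metric determined by a distribution on labelings.

**Lemma 3.** *For every $t\ge1$, there is a single batch method with at most $16(k+1)$ labels such that, for every labeling $z$,*
$$\mathbb E|z\oplus\hat z|\le8e_t(z)+512\ln(128t)\,\Gamma(z).$$

*Proof.* There are finitely many deterministic methods and labelings. By the minimax theorem, it suffices to meet the bound on average for an arbitrary random labeling $Z$ of known distribution.

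Put $a(v)=\Pr[v\in Z]$ and $d(u,v)=\Pr[Z_u\ne Z_v]$. Let $r_0(v)$ be the least radius for which the closed $d$-ball around $v$ has weight at least $1/16$. Set $r_0\equiv\infty$ if $q(V)<1/16$. The function $r=\min(a,r_0)$ is 1-Lipschitz for the pseudometric $d$.

If $r_0$ is finite, scan these balls by increasing radius and keep each one that is disjoint from those already kept. Request the labels of their centers, of which there are at most $16q(V)$. Every $v$ has a center within distance $2r_0(v)$. Copy that label when $r_0(v)<a(v)$, and otherwise predict zero. The error probability at $v$ is at most $2r(v)$.

Call $v$ *good* if, with probability at least $a(v)/2$, it belongs to $Z$ and is $2t$-light in $Z$. By (3),
$$\sum_{v\text{ not good}}r(v)\le4\,\mathbb Ee_t(Z).\tag{4}$$

For the good vertices, put $\beta=\ln(128t)$. For each $\rho>0$, let $X_\rho=\{v:\rho<r(v)\le2\rho\}$. Draw two independent families, each consisting of a Poisson number of independent copies of $Z$, with mean $\beta/\rho$. Partition $X_\rho$ into cells according to membership in all the sets drawn.

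An edge with one end in $X_\rho$ leaves one cell. An edge $uv$ with both ends in $X_\rho$ leaves two cells with probability at most $2\beta d(u,v)/\rho$, and otherwise leaves none. Also, $v\in X_\rho$ exactly when $\rho\in[r(v)/2,r(v))$. Thus
$$\int_0^\infty\mathbb E\sum_{\text{cells }P}\Gamma(P)\,d\rho\le\sum_{\{u,v\}}W_{u,v}\Big(\tfrac32|r(u)-r(v)|+4\beta\ln2\cdot d(u,v)\Big)\le4\beta\,\mathbb E\Gamma(Z).\tag{5}$$

We claim that a good $v\in X_\rho$ is $1/8$-light in its cell with probability at least $1/2$. Since $a(v)>\rho$, the first family contains a set in which $v$ is $2t$-light, except with probability at most $e^{-\beta/2}<1/8$. Fix such a set. It contains the cell of $v$, and its vertices $u$ with $q_u\le q_v$ have total weight at most $2t$.

Among these vertices, the ones with $d(u,v)\le\rho$ have total weight less than $1/16$, because $\rho<r_0(v)$. Each of the others is left together with $v$ by the second family with probability at most $e^{-\beta}$. Their expected surviving weight is at most $1/64$, so it exceeds $1/16$ with probability at most $1/4$. This proves the claim.

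Apply Lemma 2 to each cell and integrate over $\rho$. By the claim and (5),
$$\frac14\sum_{v\text{ good}}r(v)\le64\beta\,\mathbb E\Gamma(Z).$$
Together with (4), this bounds $2\sum_vr(v)$ as required. $\square$

With $t=k+1$ the trimmed size is always zero. A batch of $O(k)$ labels therefore loses at most a factor $O(\log k)$.

## 4 Hypothesis Selection Algorithm

To use a smaller $t$, we first find a hypothesis whose error set has small trimmed size, and then apply Lemma 3 to that error set. Neither set of queries depends on any labels, so both fit in one batch. The first step uses importance sampling and does not involve the edges.

**Lemma 4.** *Let $q$ be any positive weights on a finite set $V$, let $\mathcal H$ be a family of at most $2^k$ subsets, and let $t>0$. There is a random nonnegative measure $N$, supported on at most $96k\,q(V)/t$ points, such that*

1. *$\mathbb EN(T)\le2|T|$ for every $T$;*
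2. *on every draw, $e_t(h\oplus h')\le2N(h\oplus h')$ for all $h,h'\in\mathcal H$.*

*Proof.* Put $\kappa=24k/t$. Draw independent Poisson variables $X_v$ with means $\kappa q_v$, and let $N(T)=\sum_{v\in T}X_v/(\kappa q_v)$. This has expectation $|T|$.

Fix $T$ with $e_t(T)>0$. It has at least $e_t(T)$ vertices that are $t$-heavy. Let $\theta$ be their least weight, and put $Y=\sum_{v\in T}X_v\min(1,\theta/q_v)$. Then $Y\le\kappa\theta N(T)$ and
$$\mathbb EY=\kappa\sum_{v\in T}\min(q_v,\theta)\ge\kappa\max\{t,\ \theta e_t(T)\}.$$
The coefficients in $Y$ lie in $[0,1]$, so the Chernoff bound gives $\Pr[Y<\mathbb EY/2]\le e^{-\mathbb EY/8}\le e^{-3k}$. Hence property 2 fails with probability at most $4^ke^{-3k}\le1/4$.

Also, $\sum_vX_v\le4\kappa q(V)$ with probability at least $3/4$. Condition on this event and on property 2. Their intersection has probability at least $1/2$, so expectations at most double. $\square$

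**Theorem 2.** *Suppose a weighted graph has a sequential method with $k$ labels and ratio $R$. For every $t\ge1$, it has a single batch method with at most $32k+192k^2/t$ labels and ratio $O(R\log(2t))$.*

*Proof.* Draw the random seed of the sequential method. The resulting decision tree has at most $2^k$ outputs. Replace each output $g$ by a labeling $h$ minimizing $|h\oplus g|+\Gamma(h)$, and call the new family $\mathcal H$.

Fix $y$, let $g$ be the tree's output on $y$, and let $h^*$ be its replacement. Comparing $h^*$ with $y$ in the minimization gives $|y\oplus h^*|+\Gamma(h^*)\le2|y\oplus g|+\Gamma(y)$. Therefore
$$\mathbb E\big[|y\oplus h^*|+\Gamma(h^*)\big]\le3\Gamma(y).$$

Draw $N$ from Lemma 4 using the weights of Lemma 2. Independently draw the batch of Lemma 3. Request that batch together with the support of $N$. This uses at most $16(k+1)+96k(k+1)/t$ labels.

Choose $h\in\mathcal H$ minimizing $N(y\oplus h)+\Gamma(h)$, and put $z=y\oplus h$. The quantity $\Delta=N(y\oplus h^*)+\Gamma(h^*)$ has expectation at most $6\Gamma(y)$. By the choice of $h$, we have $\Gamma(h)\le\Delta$ and $N(h\oplus h^*)\le2\Delta$. It follows that
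$$\mathbb E\Gamma(z)\le7\Gamma(y),\qquad\mathbb Ee_t(z)\le\mathbb E\big[|y\oplus h^*|+4\Delta\big]\le27\Gamma(y).$$

The labels of $z$ are known at every requested vertex. Run the predictor of Lemma 3 on them and output $h\oplus\hat z$. Its randomness is independent of $z$, so the expected error is at most $(216+3584\ln(128t))\,\Gamma(y)$. $\square$

Let $\gamma(k,m)$ be the supremum of $B_m(G)/S_k(G)$ over weighted graphs with $0<S_k(G)<\infty$.

**Corollary 1.** *There are constants $c_1,c_2>0$ such that, whenever $64k\le m\le k^2$,*
$$c_1\min\left\{\log\frac{2k^2}m,\ \frac{\log k}{\log\log k}\right\}\le\gamma(k,m)\le c_2\log\frac{2k^2}m.$$

*Proof.* For the upper bound take $t=384k^2/m$ in Theorem 2. For the lower bound take
$$\lambda=\big\lfloor C^{-1}\min\{\log(k^2/m),\ \log k/\log\log k\}\big\rfloor.$$
If $\lambda\ge2$, Theorem 1 gives $\gamma\ge\lambda/(4C)$. Otherwise a constant lower bound suffices. On a single cube of dimension $2^{m+2}$, the counting argument of Theorem 1 gives $B_m\ge1/4$, while copying one uniform label has ratio at most 2. In both examples $S_k>0$, since $k$ labels cannot determine every labeling. $\square$

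The two sides of Corollary 1 differ by a factor $O(\log\log k)$ when $m$ is polynomially smaller than $k^2$, and we have not removed this factor. It comes from the term $\lambda^{b\lambda}$ in Lemma 1. The Fourier entropy-influence conjecture would replace that term by $2^{b\lambda}$ and make the corollary tight throughout its range.

## 5 Size Dependent Bound

The graphs of Section 2 are very large. We show that on smaller graphs a nearly linear batch loses only a constant factor. The idea is that the sequential method must also handle the XOR of many independent labelings, which limits how hard one of them can be.

**Lemma 5.** *For every $U\subseteq V$, $\Lambda\ge2$ and integer $\ell\ge1$, there is a single batch method with $O(\ell\Lambda k)$ labels whose expected number of errors in $U$, on every labeling $z$, is at most*
$$60\ell\min\{\Gamma(z),|z\cap U|\}+\min\{|z\cap U|,\ |U|/\Lambda^\ell\}.$$

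*Proof.* As in Lemma 3, consider a random labeling $Z$ of known distribution. Fix any $c>\mathbb E\min\{\Gamma(Z),|Z\cap U|\}$. For a nonempty $U'\subseteq U$, put
$$t=|U'|/(30\Lambda),\qquad j=\max\{1,\lfloor t/c\rfloor\}.$$
Let $Y$ be the XOR of independent copies $Z_1,\dots,Z_j$ of $Z$. Let $x$ be the XOR of those copies with $\Gamma(Z_i)\le|Z_i\cap U|$. The output $g$ of the sequential method on $x$ satisfies $\mathbb E|(Y\oplus g)\cap U'|\le jc$.

Given the seed, $g$ is one of at most $2^k$ known outputs. Apply Lemma 4 to their restrictions to $U'$, with unit weights, and choose the output $g'$ minimizing $N(Y\oplus g')$. Then $|(g\oplus g')\cap U'|\le t+4N(Y\oplus g)$. So $g'$ predicts $Y$ with at most $9jc+t$ expected errors in $U'$. Fixing the seed and $N$ suitably, this is achieved from a fixed set $L$ of at most $2880\Lambda k$ labels.

Let $\varepsilon_v\le1/2$ be the least possible error probability for predicting the label of $v$ in $Z$ from the labels on $L$. Even given all $j$ copies on $L$, their labels at $v$ are independent. So any predictor of $Y_v$ errs with probability at least
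$$\frac{1-(1-2\varepsilon_v)^j}2\ge\frac13\min\{1,j\varepsilon_v\}.$$
Consequently $\sum_{v\in U'}\min\{1,j\varepsilon_v\}\le27jc+3t$.

Call $v\in U'$ *unresolved* if $j\varepsilon_v\ge1$. If $c\le t$, then $jc\le t\le2jc$. In that case at most $30t=|U'|/\Lambda$ vertices are unresolved, and the others have total error at most $30t/j\le60c$. If $c>t$, then $j=1$, no vertex is unresolved, and the total error is at most $30c$.

Start with $U'=U$ and repeat on the unresolved vertices, for at most $\ell$ steps. All sets constructed depend only on the distribution of $Z$, so their labels form one batch. Predict zero on the at most $|U|/\Lambda^\ell$ vertices that remain. Finally let $c$ decrease to its lower limit, using that there are finitely many deterministic methods. $\square$

**Theorem 3.** *Suppose a weighted graph on $n\ge2$ vertices has a sequential method with $k$ labels and ratio $R$. For every $0<\epsilon\le1$, it has a single batch method with $O(\epsilon^{-1}k^{1+\epsilon}\log n)$ labels and ratio $O(R/\epsilon)$.*

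*Proof.* Put $K=k+1$. Let $g$ be the prediction of Lemma 3 with $t=K$, and let $h$ minimize $|h\oplus g|/K+\Gamma(h)$. The residual $z=y\oplus h$ satisfies
$$\mathbb E\big[\Gamma(z)+|z|/K\big]\le2\,\mathbb E\big[\Gamma(y)+|y\oplus g|/K\big]=O(\Gamma(y)).$$
As in Theorem 2, it now suffices to give a single batch method with expected error $O(1/\epsilon)(\Gamma(z)+|z|/K)$ on every $z$.

Using the weights of Lemma 2, split $V$ into bands $V_i=\{v:K^{-i}<q_v\le K^{1-i}\}$ for $i\ge0$. Then $|V_i|\le K^{i+1}$. Predict zero on bands with $K^i\ge8Kn$. On each of the other $O(\log n)$ bands use Lemma 5, with $\ell=\lceil3/\epsilon\rceil$ and $\Lambda=2K^\epsilon$. This meets the label budget and makes no errors when $z=\emptyset$. For nonempty $z$ there are three kinds of band.

* If $K^i\ge8K|z|$, every vertex of $z\cap V_i$ is $1/8$-light in $z$. By Lemma 2 these bands together contain at most $16\Gamma(z)$ vertices of $z$. They contribute $O(\ell)\Gamma(z)$ errors.
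* The bands with $K^i\le|z|/K^2$ have at most $2|z|/K$ vertices in total.
* At most six bands remain, each of size at most $8K^2|z|$. Since $\Lambda^\ell\ge K^3$, each contributes at most $60\ell\,\Gamma(z)+8|z|/K$.

Adding the three contributions proves the theorem. $\square$

Thus, for fixed $0<\delta<1$, if batches of $k^{2-\delta}$ labels lose a factor tending to infinity, then $\log n\ge k^{1-\delta-o(1)}$. Our examples are doubly exponential in size, and we do not know whether singly exponential examples exist.

## 6 Related Work

The setting and the form of the guarantee are due to Guillory and Bilmes [2009]. Guillory and Bilmes [2011] show that $\Psi(L)$ cannot be replaced by a larger function of $L$ in the bound for consistent predictions. Cesa-Bianchi et al. [2010] give batch selection on trees that is optimal up to constant factors, and note that their lower bound extends to adaptive queries by answering every query with the same label. These are the closest earlier results. The deterministic observation in Section 1 and inequality (1) use the same argument. Theorem 1 shows that on general graphs no constant factor comparison with randomized sequential methods holds, even when the batch is polynomially larger. Cohen-Addad et al. [2025] and John et al. [2026] study the computational problem of maximizing $\Psi$. Our lower bound applies however well that problem is solved.

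Afshani et al. [2007] and Dasarathy et al. [2015] use sequential queries to locate a cut under assumptions such as balance. Binary search on a path already gives large savings in that setting. Our upper bounds do not apply there, because a ratio must hold for all labelings, including small sets hidden between the queries.

Locating an important block and then concentrating queries on it is a known source of adaptivity gaps. It appears in randomized numerical analysis [Heinrich, 2024, Kunsch et al., 2024] and in batch sparse recovery [Andoni et al., 2018]. A quadratic simulation of adaptive queries is known for testing dense graphs [Goldreich and Trevisan, 2003], by a different argument. To our knowledge, neither the separation nor the tradeoff above was known for error bounds in terms of graph cuts.

Several tools are borrowed. The Fourier analysis in Lemma 1 is that of Friedgut [1998] and Kelman et al. [2020]. The level set argument in Lemma 2 is related to principal partitions [Fujishige, 2005]. In Lemma 3, the choice of disjoint balls follows the filtering method of Lin and Vitter [1992]. Partitioning by sampled cuts follows locality sensitive hashing [Indyk and Motwani, 1998], and its use to produce small sets parallels the orthogonal separators in Bansal et al. [2011].
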